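\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Deterministic Nash Equilibrium Seeking from Measured Gradients with Bounded Control Inputs: A Square-Root Law for Second-Order Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who know a game only through measured gradients have to move in order to learn it. This paper studies how the time needed for this grows with the number $N$ of players when each control input is bounded by $\bar U$. The games are monotone, the pseudo-gradient is $L$-Lipschitz from the $\infty$-norm to the $1$-norm, and every player starts within distance $R$ of an equilibrium action. The goal is to reduce the $1$-norm of the pseudo-gradient to $\epsilon LR$. First-order players can do so without communication in time $4(R/\bar U)\ln(20/\epsilon)$, for every $N$. For second-order players, $N\geq8$ and $\epsilon<1/(600\ln^2N)$, every deterministic strategy needs time at least $\frac1{15}\sqrt{NR/\bar U}$ in some strongly monotone game. This holds even if the strategy is centralized and continuously measures the gradients and all their derivatives. When $1/\epsilon$ is polylogarithmic in $N$, a saturated gradient play attains the bound up to logarithmic factors. Potential games and quadratic games admit bounds independent of $N$. Randomized strategies that stay in the box $[-3R,3R]^N$ still need time of order $N^{1/6}$, up to logarithms. Lastly, if gradients can be computed from a model at polynomially many points of this box per round, then $N^{1/3}$ rounds are necessary and sufficient for randomized procedures, up to logarithms and in the same range of accuracy.
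\end{abstract}

\section{Introduction}

Nash equilibrium seeking is meant for large networks of physical agents, and much work has gone into adding physical constraints to the consensus-based design of \cite{YeHu}. Multi-integrator players were treated in \cite{Romano}\cite{Bianchi}. Bounded control inputs were introduced by Ye \cite{Ye}, who proved that saturated gradient play converges globally for first-order players in strongly monotone games. Her Lyapunov function is a smoothed $1$-norm of the pseudo-gradient. For second-order players, \cite{Ye} gives two designs. One uses gradients and Hessians at the actual actions, but its controls are unbounded. The other has bounded controls, but it tracks an auxiliary first-order system whose gradients are computed at points that the players do not occupy. High-order players with bounded controls were subsequently treated in \cite{Ai}\cite{YeDingXu}. In particular, \cite{YeDingXu} obtains global convergence on directed graphs, again with gradients computed at auxiliary variables.

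These results leave a basic question open. A player who measures its gradient, and has no model of its cost, cannot evaluate it at auxiliary points. Can a good enough controller make such second-order players scale as well as first-order ones?

The theory of oracle complexity does not answer this question, because a trajectory supplies a continuum of measurements. Moreover, in the $\infty$-norm geometry imposed by individual actuator limits, the known results on smooth minimization suggest that there is no obstruction. The Frank--Wolfe method \cite{FW} has a rate independent of the dimension, and this rate is nearly optimal on a box \cite{GN}, also with parallel queries \cite{DG}. For nonsmooth functions on a box, about $N^{1/3}$ parallel rounds are known to be necessary \cite{Nem94}\cite{DG}. For monotone operators, convergence of the Frank--Wolfe method was established recently \cite{Hough}\cite{Harks}, while the standard guarantee of the Euclidean mirror-prox method \cite{Nem04} grows linearly with $N$ in this geometry.

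We show that the answer is negative and determine the loss. The contributions are as follows, for the class of monotone games defined in Section \ref{prob}. 1). A communication-free saturated gradient play is designed. For a given relative accuracy $\epsilon$, its time is independent of $N$ for first-order players and proportional to $\sqrt N$ for second-order players. 2). For $\epsilon<1/(600\ln^2N)$, no deterministic strategy based on measured gradients can improve on $\sqrt N$ for second-order players. The obstruction is absent from potential games and from quadratic games. 3). At such accuracies, with $1/\epsilon$ polylogarithmic, randomized model-based seeking with polynomial batches in a bounded box takes $N^{1/3}$ rounds, up to logarithmic factors. The same argument shows that randomized second-order players confined to the box need time polynomial in $N$.

\textbf{Notations:} We write $[h_i]_{vec}=[h_1,\cdots,h_N]^T$, and $\|\cdot\|_p$ is the $p$-norm. The vector of ones is $\mathbf 1$, and $\rho(s)=\operatorname{sgn}(s)\min\{|s|,1\}$ is the unit saturation. Balls are taken in the $\infty$-norm. Positive constants depending only on $n$ are denoted by $c_n$ and $C_n$.

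\section{Problem Formulation}\label{prob}

There are $N$ players, with actions $x_i\in\R$ and dynamics
\begin{equation}\label{dyn}
x_i^{(n)}=u_i,\qquad |u_i|\leq\bar U.
\end{equation}
They start at rest at the origin. A solution of \eqref{dyn} with measurable controls is called admissible. Player $i$ has cost $f_i(\x)$, where $\x=[x_i]_{vec}$, and $F(\x)=[\partial f_i(\x)/\partial x_i]_{vec}$ is the pseudo-gradient. Given $L,R>0$, let $\mathcal F$ be the class of games that satisfy the following conditions.

\begin{Assumption}\label{a1}
Each $f_i$ is twice continuously differentiable, and $(\x-\x')^T(F(\x)-F(\x'))\geq0$ for all $\x,\x'\in\R^N$.
\end{Assumption}

\begin{Assumption}\label{a2}
$\|F(\x)-F(\x')\|_1\leq L\|\x-\x'\|_\infty$ for all $\x,\x'\in\R^N$.
\end{Assumption}

\begin{Assumption}\label{a3}
There is a Nash equilibrium $\x^*$ with $\|\x^*\|_\infty\leq R$.
\end{Assumption}

By Assumption \ref{a1}, $f_i$ is convex in $x_i$, so the Nash equilibria are the zeros of $F$. Hence $\|F(\mathbf 0)\|_1\leq LR$. For $\epsilon\in(0,1)$, we call $\x$ an \emph{$\epsilon$-equilibrium} if
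\[
\|F(\x)\|_1\leq\epsilon LR.
\]
The numbers $N,L,R,\bar U,\epsilon$ are known to the players. We put $\mathcal X=[-3R,3R]^N$.

\begin{Remark}
The players move simultaneously under separate bounds, so travel time is governed by the $\infty$-norm. Its dual is the $1$-norm, which underlies the Lyapunov function in \cite{Ye}. At an $\epsilon$-equilibrium, the gains from unilateral deviations of size at most $R$ add up to at most $\epsilon LR^2$. If $\x^*$ were known, it could be reached in time $C_n(R/\bar U)^{1/n}$ for every $N$.
\end{Remark}

Two information patterns appear in \cite{Ye}. They are formalized as follows.

\begin{Definition}\label{d1}
A \emph{deterministic measurement-based strategy} assigns an admissible trajectory to each game in $\mathcal F$, subject to the following rule. If $\x(\cdot)$ is assigned to $F$, and $F'$ coincides with $F$ on a neighborhood of $\x([0,t])$, then the trajectory assigned to $F'$ coincides with $\x(\cdot)$ on $[0,t]$. A randomized strategy is a random choice of a deterministic one, made independently of the game. A strategy is \emph{confined} if its trajectories stay in $\mathcal X$.
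\end{Definition}

\begin{Definition}
A \emph{model-based procedure with batch size $P$} works in rounds. In each round it selects at most $P$ points of $\mathcal X$, using earlier answers and possibly randomness, and receives the values of $F$ at these points. It finally returns a point of $\mathcal X$.
\end{Definition}

\begin{Remark}
Definition \ref{d1} covers every causal bounded feedback with unique closed-loop solutions that uses the states and the values and derivatives of $F$ along the trajectory. Communication, memory, computation and measurement precision are unrestricted. Measurements of the cost values themselves are not covered.
\end{Remark}

Replace $F(\x)$ by $F(R\x)/(LR)$ and measure time in units of $(R/\bar U)^{1/n}$. This reduces everything to $L=R=\bar U=1$. The constructions, lemmas and proofs use these units, while the theorems are stated in the original ones.

\section{Main Results}

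We first construct a seeking strategy and bound its time. We then prove the lower bound for second-order players. Model-based procedures and randomized strategies are treated last.

\subsection{Saturated gradient play with sampled measurements}

Let $\ell=\ln(20/\epsilon)$, let $K\geq\ell$ be an integer, and put $h=\ell/K$. Starting from $\x^0=\mathbf 0$ and $w_i^0=\epsilon/(55N)$, player $i$ computes
\begin{equation}\label{alg}
\begin{aligned}
y_i^k&=-2\rho(g_i^k/w_i^k),\\
x_i^{k+1}&=(1-h)x_i^k+hy_i^k,\\
(w_i^{k+1})^2&=(w_i^k)^2+(g_i^{k+1}-g_i^k)^2,
\end{aligned}
\end{equation}
where $w_i^k>0$ and $g_i^k$ is its gradient information at $\x^k$. Clearly,
\begin{equation}\label{step}
\|\x^k\|_\infty\leq2,\qquad\|\x^{k+1}-\x^k\|_\infty\leq4h.
\end{equation}

To realize \eqref{alg} in \eqref{dyn}, fix a smooth function $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$ whose derivatives of orders $1,\cdots,n-1$ vanish at both ends. For $n=1$ take $\phi(s)=s$. With $\tau=(4h\max|\phi^{(n)}|)^{1/n}$, let
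\begin{equation}\label{move}
x_i(k\tau+s\tau)=x_i^k+\phi(s)(x_i^{k+1}-x_i^k),\quad s\in[0,1],
\end{equation}
for $k<K$, and let the players stop at $\x^K$. By \eqref{step}, this trajectory is admissible and stays in $\mathcal X$.

The following lemma allows inexact gradients, which will be needed in Section \ref{model}.

\begin{Lemma}\label{l1}
Let $\Phi$ be a monotone map with $\|\Phi(\x)-F(\x)\|_1\leq r:=\epsilon/20$ for all $\x$. Suppose that $\|g^k-\Phi(\x^k)\|_1\leq\delta:=\epsilon/(150K)$ for $k<K$, and that
\[
W:=\sum_{i=1}^N\Big(\sum_{k=0}^{K-1}\big(\Phi_i(\x^{k+1})-\Phi_i(\x^k)\big)^2\Big)^{1/2}\leq\frac{\epsilon}{55}.
\]
Then $\x^K$ is an $\epsilon$-equilibrium.
\end{Lemma}

\begin{Proof}
The point $\x^K$ does not depend on $g^K$, so set $g^K=\Phi(\x^K)$. Let $d^k=g^{k+1}-g^k$ and $\psi(g,w)=\int_0^g\rho(s/w)ds$. The function $\psi$ is nonincreasing in $w$, and
\begin{equation}\label{psi}
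|g|-w/2\leq\psi(g,w)\leq g\rho(g/w)\leq|g|.
\end{equation}
We use the Lyapunov function
\[
V_k=(g^k)^T\x^k+2\sum_{i=1}^N\psi(g_i^k,w_i^k).
\]
Let $w'=\sqrt{w^2+d^2}$. Since $\rho$ is $1$-Lipschitz and bounded by $1$, and $w'\leq5\max\{w,|d|/4\}$,
\[
\begin{aligned}
&2\psi(g+d,w')-2\psi(g,w)-2\rho(g/w)d\\
&\quad\leq\min\{d^2/w,4|d|\}\leq5d^2/w'\leq10(w'-w).
\end{aligned}
\]
Moreover,
\[
(g^{k+1})^T\x^{k+1}=(1-h)(g^k)^T\x^k+h(g^k)^Ty^k+(d^k)^T\x^{k+1},
\]
and $(g^k)^Ty^k\leq-2\sum_i\psi(g_i^k,w_i^k)$ by \eqref{psi}. Adding these estimates gives
\[
\begin{aligned}
V_{k+1}\leq{}&(1-h)V_k+(d^k)^T(\x^{k+1}-y^k)\\
&+10(\|w^{k+1}\|_1-\|w^k\|_1).
\end{aligned}
\]
The vector $\x^{k+1}-y^k$ equals $-\frac{1-h}{h}(\x^{k+1}-\x^k)$ and has $\infty$-norm at most $4$. By monotonicity of $\Phi$, the middle term is therefore at most $8\delta$. As $V_0\leq2(1+r+\delta)\leq4$,
\[
V_K\leq4e^{-\ell}+8K\delta+10\|w^K\|_1.
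\]

On the other hand, $F(\x)^T\x\geq F(\x)^T\x^*\geq-\|F(\x)\|_1$ by Assumptions \ref{a1} and \ref{a3}. With \eqref{step} and \eqref{psi}, this yields
\[
V_K\geq\|F(\x^K)\|_1-4r-\|w^K\|_1.
\]
Finally, the triangle inequality gives $\|w^K\|_1\leq\epsilon/55+W+2K\delta$. Hence
\[
\|F(\x^K)\|_1\leq4e^{-\ell}+\epsilon/5+11W+4r+30K\delta,
\]
and each of the five terms is at most $\epsilon/5$.
\end{Proof}

Two facts will be used to estimate $W$. First, by duality there are vectors $v^k\in\R^N$ such that
\begin{equation}\label{dual}
\begin{gathered}
W=\sum_k(v^k)^T\big(\Phi(\x^{k+1})-\Phi(\x^k)\big),\\
\sum_k(v_i^k)^2\leq1\quad\text{for all }i.
\end{gathered}
\end{equation}
Second, let $A$ be a real matrix with $\|Av\|_1\leq\|v\|_\infty$ for all $v$. Grothendieck's inequality \cite{Pisier}, whose real constant is less than $2$, states that for all finite families of vectors $a^k,c^k$,
\begin{equation}\label{gro}
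\sum_k(a^k)^TAc^k\leq2\max_{i,j}\Big(\sum_k(a_i^k)^2\sum_k(c_j^k)^2\Big)^{1/2}.
\end{equation}

\begin{Theorem}\label{t1}
Let Assumptions \ref{a1}-\ref{a3} hold, and let $K=\lceil N(220\ell/\epsilon)^2\rceil$. Under \eqref{alg} and \eqref{move} with the measured gradients $g_i^k=F_i(\x^k)$, the players come to rest at an $\epsilon$-equilibrium by time
\begin{equation}\label{time}
C_n\,\ell^{1/n}K^{1-1/n}(R/\bar U)^{1/n}.
\end{equation}
This time is $4\ell R/\bar U$ for $n=1$ and $O(\ell^{3/2}\epsilon^{-1}\sqrt{NR/\bar U})$ for $n=2$. If the costs are quadratic, \eqref{time} holds with $K=\lceil(440\ell/\epsilon)^2\rceil$.
\end{Theorem}

\begin{Proof}
The elapsed time is $K\tau$, which is \eqref{time}. Apply Lemma \ref{l1} with $\Phi=F$. By \eqref{step} and Assumption \ref{a2}, each increment of $F$ has $2$-norm at most $4h$. The Cauchy--Schwarz inequality gives
\[
W\leq4h\sqrt{NK}=4\ell\sqrt{N/K}\leq\epsilon/55.
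\]
If the costs are quadratic, then $F$ is affine. In that case \eqref{dual} and \eqref{gro} give $W\leq8h\sqrt K=8\ell/\sqrt K\leq\epsilon/55$.
\end{Proof}

\begin{Remark}\label{rpot}
Potential games also admit a time bound independent of $N$, by the classical Frank--Wolfe argument \cite{FW}. Let $F=\nabla E$ with $\min E=0$, and use $y_i^k=-2\operatorname{sgn}F_i(\x^k)$ in \eqref{alg}. Convexity and Assumption \ref{a2} give
\[
E(\x^{k+1})\leq(1-h)E(\x^k)+8h^2,
\]
together with $E(\mathbf 0)\leq1/2$ and $\|F\|_1^2\leq2E$. With $h=\epsilon^2/32$, an $\epsilon$-equilibrium is thus reached after $\lceil h^{-1}\ln(2/\epsilon^2)\rceil$ moves of the form \eqref{move}.
\end{Remark}

\begin{Remark}
In Theorem \ref{t1}, each player uses only its own gradient and a common clock. The sum in $V_k$ is the Lyapunov function of \cite{Ye}. The term $(g^k)^T\x^k$ turns it into a gap function of the type used for best-response dynamics in \cite{HS}. The update of $w_i^k$ is the AdaGrad rule \cite{Ada}, applied to gradient differences as in \cite{EN}.
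\end{Remark}

\subsection{Second-order integrator-type systems}

The strategy \eqref{move} stops after every sample, so it may seem that the factor $\sqrt N$ could be removed by keeping the players in motion. We show that no deterministic strategy can do this.

\subsubsection{A family of hard games}

The games reveal their structure one level at a time. The difficulty is to hide the later levels exactly, while keeping monotonicity and a small Lipschitz constant. Let $\mathcal S=\{p\in\R^M:p\geq0,\ \|p\|_1\leq1\}$.

\begin{Lemma}\label{l2}
Let $M\geq8$, $\gamma=1/(10M)$ and $\Lambda=150\ln^2M$. There is a $\mathcal C^\infty$ monotone map $\Pi:\R^M\to\mathcal S$ with the following properties.

(a) $\|\Pi(z)-\Pi(z')\|_1\leq\Lambda\|z-z'\|_\infty$.

(b) $\Pi_k(z)=0$ if $z_k\leq-1$, and $\|\Pi(z)\|_1=1$ if $\max_kz_k\geq-1/4$.

(c) For each $k\in\{1,\cdots,M\}$ there is a map $\Pi^k:\R^k\to\mathcal S$, whose components after the $k$th vanish, such that $\Pi(z)=\Pi^k(z_1,\cdots,z_k)$ whenever
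\begin{equation}\label{hide}
z_j\leq\max_{i\leq k}z_i+2\gamma\quad\text{for all }j>k.
\end{equation}
\end{Lemma}

\begin{Proof}
We construct a strongly monotone map on $\mathcal S$ and invert it. Let $\alpha=1/\ln M$ and $\beta=(1-\alpha)/(1+\alpha)$, both of which lie in $(0,1)$. For $p\in\mathcal S$ define
\[
s_k=M^{-(1+\alpha)}+\sum_{j\geq k}p_j^{1+\alpha},\qquad k=1,\cdots,M+1,
\]
and, for $k\leq M$,
\begin{equation}\label{G}
G_k(p)=p_k^\alpha s_k^\beta+\sum_{j<k}p_j-\sum_{j>k}p_j+\frac{4k}{M}.
\end{equation}
Since $p_k^\alpha s_k^\beta\leq s_k^{1/(1+\alpha)}\leq1/M+\sum_{j\geq k}p_j$, we have
\begin{equation}\label{Gb}
-1<G_k(p)\leq\|p\|_1+\frac{4k+1}{M}\leq\frac{41}{8}.
\end{equation}

\emph{Step 1: strong monotonicity in the $1$-norm.} Let $p\in\mathcal S$ have positive entries and let $v\in\R^M$. Put $a_k=p_k^\alpha v_k$, $A_k=\sum_{j\geq k}a_j$ and $c_k=s_k^{\beta-1}$. The linear part of \eqref{G} is skew-symmetric, so the Jacobian $DG$ satisfies
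\[
v^TDG(p)v=\alpha\sum_kp_k^{\alpha-1}s_k^\beta v_k^2+(1-\alpha)\sum_kc_ka_kA_k.
\]
The sequence $c_k$ is positive and nondecreasing, and $2a_kA_k\geq A_k^2-A_{k+1}^2$. Summation by parts gives
\[
2\sum_kc_ka_kA_k\geq c_1A_1^2+\sum_{k\geq2}(c_k-c_{k-1})A_k^2\geq0.
\]
For the first sum, let $\chi_k=p_k^{1+\alpha}/s_k$, so that $p_k^{\alpha-1}s_k^\beta=\chi_k^{-\beta}$. As $\chi_k=1-s_{k+1}/s_k\leq\ln(s_k/s_{k+1})$,
\[
\sum_k\chi_k\leq\ln(1+M^{1+\alpha})=\ln(1+eM)\leq2\ln M.
\]
H\"older's inequality and $1-\beta\leq2\alpha$ now give
\[
\sum_k\chi_k^\beta\leq M^{1-\beta}(2\ln M)^\beta\leq2e^2\ln M\leq15\ln M.
\]
By the Cauchy--Schwarz inequality, $\|v\|_1^2\leq\sum_k\chi_k^\beta\sum_k\chi_k^{-\beta}v_k^2$. Therefore $v^TDG(p)v\geq\|v\|_1^2/(15\ln^2M)$. Integrating along segments, and passing to the boundary by continuity, we obtain
\begin{equation}\label{sm}
(p-p')^T(G(p)-G(p'))\geq\frac{\|p-p'\|_1^2}{15\ln^2M},\quad p,p'\in\mathcal S.
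\end{equation}

\emph{Step 2: inversion.} For $\omega\in\R^M$, let $Q(\omega)$ be the point $p\in\mathcal S$ such that
\begin{equation}\label{vi}
(p'-p)^T(G(p)-\omega)\geq0\quad\text{for all }p'\in\mathcal S.
\end{equation}
It exists because $G$ is continuous and $\mathcal S$ is compact and convex \cite{FP}, and it is unique by \eqref{sm}. Adding the inequalities \eqref{vi} for $\omega$ and $\omega'$ gives
\[
(Q(\omega)-Q(\omega'))^T(\omega-\omega')\geq\frac{\|Q(\omega)-Q(\omega')\|_1^2}{15\ln^2M}.
\]
Thus $Q$ is monotone, and it is $15\ln^2M$-Lipschitz from the $\infty$-norm to the $1$-norm.

Condition \eqref{vi} holds if and only if there is $\lambda\geq0$, equal to zero when $\|p\|_1<1$, such that for all $k$,
\begin{equation}\label{kkt}
\omega_k-G_k(p)\leq\lambda,\quad\text{with equality if }p_k>0.
\end{equation}
By \eqref{Gb}, $Q_k(\omega)=0$ if $\omega_k\leq-1$, and $\|Q(\omega)\|_1=1$ if $\max_k\omega_k>41/8$.

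\emph{Step 3: hiding the later levels.} Let $p=Q^k(\omega)$ solve \eqref{vi} with $\mathcal S$ replaced by its face $\{p_j=0\text{ for }j>k\}$. This point depends only on $\omega_1,\cdots,\omega_k$, and it satisfies \eqref{kkt} for the indices up to $k$, with some multiplier $\lambda$. For $i\leq k<j$, \eqref{G} and \eqref{Gb} give
\[
G_j(p)=\|p\|_1+4j/M\geq G_i(p)+3/M.
\]
Suppose that $\omega_j\leq\max_{i\leq k}\omega_i+3/M$ for all $j>k$. With $i$ a maximizing index, we get $\omega_j-G_j(p)\leq\omega_i-G_i(p)\leq\lambda$. Hence \eqref{kkt} holds for all indices, and $Q(\omega)=Q^k(\omega)$.

\emph{Step 4: smoothing.} Let $\varphi$ be a $\mathcal C^\infty$ probability density supported in $\{\|\zeta\|_\infty\leq1/(2M)\}$, and put
\[
\Pi(z)=\int Q(10z+8\cdot\mathbf 1+\zeta)\varphi(\zeta)d\zeta.
\]
Define $\Pi^k$ from $Q^k$ in the same way. Then $\Pi$ is smooth and monotone, and (a) holds. Property (b) follows from Step 2, since $-2+\frac1{16}<-1$ and $\frac{11}2-\frac1{16}>\frac{41}8$. Property (c) follows from Step 3, since $20\gamma+1/M=3/M$.
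\end{Proof}

Let $B\in\R^{M\times N}$ have rows with disjoint supports, each row having $b$ nonzero entries equal to $\pm1/b$. Define
\begin{equation}\label{FB}
F_B(\x)=\frac1{2\Lambda}\Big(B^T\Pi(B\x)+\frac{\x}{2N}\Big).
\end{equation}
This is the pseudo-gradient of the game with the smooth costs $f_i(\x)=\int_0^{x_i}(F_B)_i(s,\x_{-i})ds$, where $\x_{-i}$ collects the other players' actions. We write $z=B\x$. Let $F_B^k$ be the map \eqref{FB} with $\Pi^k(z_1,\cdots,z_k)$ in place of $\Pi(z)$. It depends only on the first $k$ rows of $B$, and it equals $F_B$ wherever \eqref{hide} holds.

\begin{Lemma}\label{l3}
The game \eqref{FB} belongs to $\mathcal F$ and is strongly monotone in the $2$-norm with modulus $1/(600N\ln^2M)$. Moreover,
\begin{equation}\label{res}
\|F_B(\x)\|_1\geq\frac1{600\ln^2M}\quad\text{if }\max_kz_k\geq-\frac14.
\end{equation}
All entries of $z^*=B\x^*$ lie in $(-1,-1/4)$.
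\end{Lemma}

\begin{Proof}
The modulus comes from the linear term in \eqref{FB}. Since $\|B\x\|_\infty\leq\|\x\|_\infty$ and $\|B^Tp\|_1=\|p\|_1$, the Lipschitz constant in Assumption \ref{a2} is at most $(\Lambda+1/2)/(2\Lambda)\leq1$.

The inner product of $2\Lambda F_B(\x)$ with the sign vector of row $k$ is $\Pi_k(z)+bz_k/(2N)$. If $\Pi_k(z)>0$, then $z_k>-1$ by (b). Summing over these $k$ and using $Mb\leq N$ gives
\[
2\Lambda\|F_B(\x)\|_1\geq\|\Pi(z)\|_1-1/2.
\]
With (b), this proves \eqref{res}.

By strong monotonicity, $F_B$ has a unique zero $\x^*=-2NB^T\Pi(z^*)$. Thus $z_k^*=-2N\Pi_k(z^*)/b$. The entries of $\x^*$ have absolute value $|z_k^*|$ on the support of row $k$, and they vanish outside the supports. If $z_k^*\leq-1$, then (b) would give $z_k^*=0$, a contradiction. Also $z_k^*<-1/4$ by \eqref{res}. In particular, Assumption \ref{a3} holds.
\end{Proof}

\subsubsection{The lower bound on the seeking time}

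\begin{Theorem}\label{t2}
Let $n=2$, $N\geq8$ and $t^*=\frac1{15}\sqrt{NR/\bar U}$. For every deterministic measurement-based strategy there is a game in $\mathcal F$, with $\mathcal C^\infty$ costs and strong monotonicity modulus $L/(600N\ln^2N)$, in which
\[
\|F(\x(t))\|_1\geq\frac{LR}{600\ln^2N}\quad\text{for all }t\in[0,t^*].
\]
In addition, $|x_i(t^*)-x_i^*|>R/4$ for at least half of the players.
\end{Theorem}

\begin{Proof}
Take $M=N$ and $b=1$. Row $k$ of $B$ is then given by a player $i_k$ and a sign $\sigma_k$, with $z_k=\sigma_kx_{i_k}$. We choose the rows one at a time. When $k<N$ rows have been chosen, a \emph{completion} is any signed permutation matrix with these first rows. Put
\[
\mu_k(\x)=\max\{|x_i|:i\notin\{i_1,\cdots,i_k\}\}.
\]
If a point $\x$ satisfies
\begin{equation}\label{Ck}
\mu_k(\x)\leq\max_{j\leq k}z_j+\gamma,
\end{equation}
then \eqref{hide} holds on the ball of radius $\gamma/2$ around $\x$, for every completion. All completions therefore have the same pseudo-gradient on this ball. Note also that \eqref{Ck} remains true when one more row is chosen.

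\emph{Step 1: choice of the rows.} We construct times $0=t_1<t_2<\cdots$ with the following property. All completions of the first $k$ rows generate the same trajectory on $[0,t_k]$, this trajectory satisfies \eqref{Ck}, and
\begin{equation}\label{top}
\mu_k(\x(t_k))\leq z_k(t_k).
\end{equation}
For $k=1$ any row will do, since $\x(0)=\mathbf 0$.

Given $k$ rows, take the trajectory of one completion. Let $t_{k+1}$ be the first time $t\geq t_k$ at which $\mu_k(\x(t))=z_k(t)+\gamma$, with $t_{k+1}=\infty$ if there is none. By \eqref{top}, $t_{k+1}>t_k$, and \eqref{Ck} holds up to time $\min\{t_{k+1},t^*\}$. By Definition \ref{d1}, all completions generate this same trajectory up to that time.

If $t_{k+1}>t^*$, stop. Otherwise, let $i_{k+1}$ be an unused player attaining $\mu_k(\x(t_{k+1}))$, and choose $\sigma_{k+1}$ so that $z_{k+1}(t_{k+1})=\mu_k(\x(t_{k+1}))$. The property then holds for $k+1$.

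\emph{Step 2: the rows are used slowly.} Suppose that row $k+1$ has been chosen. For $j\leq k$ let $\Delta_j=t_{j+1}-t_j$ and $D_j=z_{j+1}-z_j$. We have $D_j(t_j)\leq0$ by \eqref{top}, while $D_j(t_{j+1})=\gamma$. Since $|\ddot D_j|\leq2$,
\[
\dot D_j(t_{j+1})\geq\gamma/\Delta_j-\Delta_j.
\]
Let $\nu_j=\dot z_j(t_j)$. As $|\ddot z_j|\leq1$, it follows that
\[
\nu_{j+1}\geq\nu_j+\gamma/\Delta_j-2\Delta_j.
\]
Thus a quick change of row forces the new player to be faster than the previous one. However, $\nu_1=0$ and $\nu_{k+1}\leq t_{k+1}$. Summing over $j$ and using the Cauchy--Schwarz inequality, we obtain
\[
3t_{k+1}\geq\gamma\sum_{j=1}^k\frac1{\Delta_j}\geq\frac{\gamma k^2}{t_{k+1}}.
\]
With $\gamma=1/(10N)$ and $t_{k+1}\leq\sqrt N/15$, this gives
\[
k+1\leq\frac{\sqrt{30}}{15}N+1\leq\frac N2.
\]
The construction therefore stops with at most $N/2$ rows chosen.

\emph{Step 3: the final game.} Choose the remaining rows in any order, with signs such that $z_j(t^*)\geq0$. The trajectory on $[0,t^*]$ is unaffected. By \eqref{Ck}, $\max_jz_j(t)\geq-\gamma\geq-1/4$ on this interval, so \eqref{res} gives the first claim. Each remaining row has $z_j(t^*)\geq0$ and $z_j^*<-1/4$, which gives the second.
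\end{Proof}

Let $T_n(N,\epsilon)$ be the infimum of the times by which some deterministic measurement-based strategy visits an $\epsilon$-equilibrium in every game of $\mathcal F$. Theorems \ref{t1} and \ref{t2} give the following law.

\begin{Corollary}\label{c1}
For all $N$ and $\epsilon$, $T_1(N,\epsilon)\leq4\ell R/\bar U$. For $N\geq8$ and $\epsilon<1/(600\ln^2N)$,
\[
\frac1{15}\sqrt{\frac{NR}{\bar U}}\leq T_2(N,\epsilon)\leq\frac{C\ell^{3/2}}{\epsilon}\sqrt{\frac{NR}{\bar U}},
\]
where $C$ is an absolute constant. If in addition $\epsilon=N^{-o(1)}$, then $T_2(N,\epsilon)=N^{1/2+o(1)}\sqrt{R/\bar U}$.
\end{Corollary}

\begin{Remark}
The games in Theorem \ref{t2} satisfy all the conditions that \cite{Ye} imposes on the costs. Taking $\x-\x'=\mathbf 1$ in Assumption \ref{a2} shows that no game in $\mathcal F$ has a modulus above $L/N$. Their modulus is thus within a factor $600\ln^2N$ of the best possible. We do not claim that their Euclidean condition number is small. However, Remark \ref{rpot} and the quadratic case of Theorem \ref{t1} hold for every Euclidean condition number, so conditioning alone does not explain the delay. For those games, a time polynomial in $1/\epsilon$ suffices for all $N$. For the whole class $\mathcal F$ and small $\epsilon$, Corollary \ref{c1} gives $\sup_NT_2(N,\epsilon)\geq e^{c/\sqrt\epsilon}\sqrt{R/\bar U}$ with an absolute constant $c>0$.
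\end{Remark}

\begin{Remark}
The lower bound extends to confined deterministic strategies of every order $n\geq3$. Extend the trajectory by zero to negative times. The Landau--Kolmogorov inequality \cite{DL} states that
\[
\sup|\ddot x_i|\leq C_n(\sup|x_i|)^{1-2/n}(\sup|x_i^{(n)}|)^{2/n}.
\]
In normalized units, the strategy is therefore a second-order strategy whose control bound depends only on $n$. Theorem \ref{t2} then applies with $t^*=c_n\sqrt N(R/\bar U)^{1/n}$.
\end{Remark}

\begin{Remark}
Assigning the next level to the largest unused coordinate is the resisting-oracle rule used in \cite{GN}, and the skew-symmetric part of \eqref{G} is Gossez's operator \cite{Gossez}. The convex smoothing in \cite{GN} has a Lipschitz constant at least proportional to the number of levels. The new ingredients here are the one-sided term $p_k^\alpha s_k^\beta$, which together with the skew part lowers this constant to $O(\ln^2M)$, and the velocity estimate in Step 2 of Theorem \ref{t2}, which handles continuous measurements.
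\end{Remark}

\subsection{Model-based seeking and randomized strategies}\label{model}

Theorem \ref{t2} does not apply when gradients are computed at auxiliary points, as in the distributed designs of \cite{Ye}\cite{YeDingXu}. Such players can locate an $\epsilon$-equilibrium first and then travel to it. The relevant cost is the number of successive rounds of gradient evaluations. Theorem \ref{t1} gives a number proportional to $N$. We show that the correct exponent is $1/3$.

\subsubsection{Saturated play with averaged gradients}

Let $\xi$ have independent entries with density $\cos^2(\pi s/2)$ on $[-1,1]$, and let $r=\epsilon/20$. In \eqref{alg}, let $g^k$ be the average of $F(\x^k+r\xi)$ over $P$ fresh independent samples of $\xi$. All these points belong to $\mathcal X$.

\begin{Theorem}\label{t3}
There is an integer $K=O(N^{1/3}(\ell/\epsilon)^{10/3})$ such that, with $P=64N^3K^4$, this procedure returns an $\epsilon$-equilibrium $\x^K$ after $K$ rounds with probability at least $1-1/N$, in every game of $\mathcal F$.
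\end{Theorem}

\begin{Proof}
Let $\Phi(\x)=\mathbb EF(\x+r\xi)$, with Jacobian $J$. The map $\Phi$ is monotone, satisfies Assumption \ref{a2}, and is within $r$ of $F$ in the $1$-norm. Integration by parts gives
\[
J(\x)v=\frac\pi r\,\mathbb E\Big[F(\x+r\xi)\sum_iv_i\tan(\pi\xi_i/2)\Big].
\]
The variables $\tan(\pi\xi_i/2)$ are independent, with mean $0$ and variance $1$. Hence
\begin{equation}\label{col}
\|(J(\x)-J(\x'))v\|_1\leq\frac\pi r\|\x-\x'\|_\infty\|v\|_2.
\end{equation}

This controls $Jv$, whereas \eqref{dual} involves $v^TJ$. Monotonicity connects the two. Suppose that $A+A^T$ is positive semidefinite and $\|Aa\|_1\leq\|a\|_\infty$ for all $a$. For $\|a\|_\infty\leq1$, the Cauchy--Schwarz inequality for $A+A^T$ gives
\begin{equation}\label{flip}
\begin{aligned}
v^TAa&=-a^TAv+v^T(A+A^T)a\\
&\leq\|Av\|_1+2\sqrt{v^TAv}.
\end{aligned}
\end{equation}
Let $J_k$ be the average of $J$ over the segment from $\x^k$ to $\x^{k+1}$. By \eqref{step}, \eqref{dual} and \eqref{flip},
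\begin{equation}\label{Wb}
W\leq\frac{4\ell}K\sum_k\Big(\|J_kv^k\|_1+2\sqrt{(v^k)^TJ_kv^k}\Big).
\end{equation}

Put $q=\lceil(1430\ell/\epsilon)^2\rceil$, and let $K$ be the smallest multiple of $q$ such that $K^{3/2}\geq4\pi\ell q^2\sqrt N/r$. This $K$ has the stated order, and $K\geq\ell$. Divide the indices $0,\cdots,K-1$ into consecutive groups of length $q$. Let $\bar J_k$ be the value of $J$ at the first iterate of the group containing $k$. Then \eqref{col} gives
\[
\|(J_k-\bar J_k)v^k\|_1\leq\frac{4\pi hq}r\|v^k\|_2.
\]
Since $\sum_k\|v^k\|_2^2\leq N$, it follows that
\begin{equation}\label{drift}
\frac1K\sum_k\|(J_k-\bar J_k)v^k\|_1\leq\frac{4\pi hq}r\sqrt{\frac NK}\leq\frac1q.
\end{equation}

Within a group, $\bar J_k$ is a fixed matrix. Apply \eqref{gro} with $c^k=v^k$, first with $a^k=\operatorname{sgn}(\bar J_kv^k)$ and then with $a^k=v^k$. The sums over the group satisfy
\[
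\sum_k\|\bar J_kv^k\|_1\leq2\sqrt q,\qquad\sum_k(v^k)^T\bar J_kv^k\leq2.
\]
Combine these bounds with \eqref{drift} and $\|v^k\|_\infty\leq1$. The average of $\|J_kv^k\|_1$ over all $k$ is at most $3/\sqrt q$, and the average of $(v^k)^TJ_kv^k$ is at most $3/q$. By \eqref{Wb} and concavity of the square root,
\[
W\leq4\ell(3+2\sqrt3)/\sqrt q\leq26\ell/\sqrt q\leq\epsilon/55.
\]
This holds for every sequence satisfying \eqref{step}, and hence for every outcome of the samples.

It remains to bound the sampling error. Since $\|F(\x+r\xi)-F(\x)\|_2\leq r$, we have $\mathbb E\|g^k-\Phi(\x^k)\|_1\leq r\sqrt{N/P}$. The probability that this error exceeds $\delta=\epsilon/(150K)$ for some $k<K$ is at most $7.5K^2\sqrt{N/P}\leq1/N$. Lemma \ref{l1} completes the proof.
\end{Proof}

\begin{Remark}
Player $i$ needs only its own gradient function and the profile $\x^k$, and it may draw its own samples. On a connected graph, $\x^k$ can be shared by flooding, in a number of neighbor exchanges equal to the diameter. Randomized smoothing is a standard tool \cite{DBW}. The exponent $1/3$ comes from combining it with \eqref{flip} and \eqref{gro}.
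\end{Remark}

\subsubsection{Lower bounds with randomization}

The following proof applies the random-block argument of \cite{Nem94}\cite{DG} to the games \eqref{FB}.

\begin{Theorem}\label{t4}
Let $\epsilon<1/(600\ln^2N)$ and $P\geq1$, and suppose that
\[
M:=\Big\lfloor\frac1{40}\Big(\frac N{\ln(NP)}\Big)^{1/3}\Big\rfloor\geq8.
\]

(i) For every randomized model-based procedure with batch size $P$ and fewer than $M$ rounds, there is a strongly monotone game in $\mathcal F$ in which the output is an $\epsilon$-equilibrium with probability at most $1/N$.

(ii) Let $n\geq2$, $P=N$ and $N\geq640n^2M$. For every confined randomized measurement-based strategy, there is a strongly monotone game in $\mathcal F$ in which, with probability at least $1-1/N$, no $\epsilon$-equilibrium is visited up to time
\[
80^{-1/n}M^{1-1/n}(R/\bar U)^{1/n}.
\]
For $n=2$, this time is of order $(N/\ln N)^{1/6}\sqrt{R/\bar U}$.
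\end{Theorem}

\begin{Proof}
In \eqref{FB}, fix $M$ disjoint supports of size $b=\lfloor N/M\rfloor$ and choose all signs independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic procedure or strategy in this random game.

Consider a stronger procedure that selects at most $P$ points of $\mathcal X$ in each of $M$ rounds, and receives the restriction of $F_B$ to the balls of radius $\gamma/2$ around them. Call $\x$ \emph{$k$-quiet} if $|z_j|\leq\gamma/2$ for all $j\geq k$. On the ball around such a point, $|z_j|\leq\gamma$ for all $j\geq k$. Thus \eqref{hide} holds there, so $F_B=F_B^k$ on the ball. By \eqref{res}, the ball contains no $\epsilon$-equilibrium.

Run the procedure with the answers of round $k$ taken from $F_B^k$. On histories that come from no game, let it select the origin. In this run, the points of round $k$ depend only on rows $1,\cdots,k-1$. For each such point and each $j\geq k$, Hoeffding's inequality and $b\geq N/(2M)$ give
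\[
\mathbb P(|z_j|>\gamma/2)\leq2e^{-b\gamma^2/72}\leq2e^{-N/(14400M^3)}\leq\frac2{(NP)^4}.
\]
There are at most $M^2P$ such events. With probability at least $1-1/N$, all points of round $k$ are therefore $k$-quiet, for every $k\leq M$. On this event, induction on $k$ shows that the run coincides with the true run on $F_B$, and none of the balls contains an $\epsilon$-equilibrium. Counting the output as a point of one more round proves (i).

For (ii), let $\Delta=(\gamma/8)^{1/n}$. We construct a stronger procedure whose open balls in round $k$ cover $\x([(k-1)\Delta,k\Delta])$. Suppose that this has been done for the earlier rounds. By Definition \ref{d1}, the answers received so far determine the trajectory up to time $(k-1)\Delta$. They hence determine its Taylor polynomial $\hat\x$ of degree $n-1$ at that time. For $k=1$ this polynomial is zero.

On the next interval, $\|\x(t)-\hat\x(t)\|_\infty\leq\Delta^n=\gamma/8$. Since the strategy is confined, $\|\hat\x(t)\|_\infty\leq4$ there. By Markov's inequality for polynomials \cite{DL}, a polynomial of degree less than $n$ bounded by $4$ on an interval of length $\Delta$ has derivative bounded by $8n^2/\Delta$. Divide the interval into $640n^2M\leq P$ equal parts, evaluate $\hat\x$ at their left endpoints, and clip these values coordinatewise to $\mathcal X$. Every $\x(t)$ in the interval is within $\gamma/4$ of one of the resulting points. Selecting them in round $k$ completes the induction.

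With probability at least $1-1/N$, no $\epsilon$-equilibrium is thus visited up to time $M\Delta=80^{-1/n}M^{1-1/n}$.
\end{Proof}

\begin{Remark}
Let $\epsilon<1/(600\ln^2N)$, with $1/\epsilon$ polylogarithmic in $N$. Theorems \ref{t3} and \ref{t4}(i) show that the optimal number of rounds with polynomial batches is $N^{1/3}$, up to logarithmic factors. The lower bound counts rounds of gradient evaluations. It does not bound the communication of players who may carry out unlimited adaptive computations on their own costs between messages.
\end{Remark}

\section{Conclusions}

This paper quantifies the cost of inertia in Nash equilibrium seeking with bounded control inputs, for monotone games that are Lipschitz from the $\infty$-norm to the $1$-norm. For a given relative accuracy, first-order players can succeed in a time independent of their number. At inverse polylogarithmic accuracies below $1/(600\ln^2N)$, deterministic second-order players who rely on measured gradients need time $\sqrt N$, and a communication-free saturated gradient play attains this up to logarithmic factors. With a model of the gradients and polynomial batches in a bounded box, the corresponding number of rounds is $N^{1/3}$. Three questions are not settled here: the exact exponent for confined randomized second-order strategies, which lies between $1/6$ and $1/2$; the exact exponent for $n\geq3$; and the growth in $N$ at a fixed accuracy.

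\end{document}
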